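\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}

\title{Heavy-tailed features are a blessing\\ when the label noise is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-class logistic regression whose labels pass through an unknown confusion matrix. For spherically symmetric features with regular tails, we determine the minimax error at every bounded signal strength. The classes are assumed to be comparably separated, which is automatic for $K=2$. For Student features with $\alpha>1$ degrees of freedom, including Gaussian features as $\alpha=\infty$, the worst-case error is of order
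\[
(d/n)^{1/2}+n^{-1/\min(\alpha,\,2K+2)},
\]
with a logarithmic correction at $\alpha=2K+2$. Under sparsity $s$, the dimension $d$ is replaced by $s\log(ed/s)$. For fixed $K$, a polynomial-time estimator attains the rate without knowing the tails. The exponent of $n$ persists without symmetry. Already in the binary model with one unknown flip probability, no feature distribution with finite variance allows uniform root-$n$ estimation, whereas multivariate $t_2$ features do. The reason is that mislabeling can imitate a shrinkage of the features up to order $K$, and never up to order $K+1$.
\end{abstract}

\section{Introduction}

Mislabeled data are common in medical records, surveys and crowdsourced image collections, and the rates of mislabeling are seldom known. When they are known, the loss can be corrected to remove the bias (\citet{NDRT13}, \citet{PRMNQ17}). \citet{ZZ17} combined this correction with a shrinkage of the features. For binary logistic regression with a known flip probability, they obtained the rate $(d\log n/n)^{1/2}$ under bounded fourth moments. They asked whether widely spread features are a blessing or a curse, and observed that such features make corrupted labels more damaging to the maximum likelihood estimator. Two questions remain. What does it cost not to know the label noise? How does this cost depend on the tails of the features?

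Logistic models with unknown mislabeling go back at least to \citet{Cop88} and \citet{HAS98}. There the flip probabilities are identified only through the nonlinearity of the link. In machine learning, the confusion matrix is usually estimated from anchor points, that is, observations whose true class is almost certain (\citet{SBH13}, \citet{LT16}, \citet{PRMNQ17}). Whether anchor points can be dispensed with has been studied by \citet{XLW19} and \citet{LLH21}. The closest minimax theory is that of \citet{RK19}. They treat nonparametric binary classification and show that unknown noise slows the rate when the regression function approaches its extremes only in regions of low density. Heavy-tailed covariates are also known to help under identification at infinity (\citet{KT10}) and in linear regression with contaminated responses (\citet{DGKPX26}). Slow rates near a point of nonidentification occur in finite mixtures (\citet{HK18}) and in logistic regression with errors in the covariates (\citet{YW26}). To our knowledge, the minimax rate of logistic regression with unknown label noise has not been determined, even for two classes.

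Our main message is that unknown label noise is very expensive under light tails, and that heavy tails reduce the price, eventually to nothing. With $K$ classes and multivariate $t_\alpha$ features, $\alpha\ne 2K+2$, the minimax error of the regression coefficients is of order
\begin{equation}\label{eq:headline}
(d/n)^{1/2}+n^{-1/\min(\alpha,\,2K+2)}.
\end{equation}
For Gaussian features the second term is $n^{-1/6}$ with two classes and $n^{-1/22}$ with ten. It does not depend on the dimension, and it is negligible when $\alpha\le2$.

To explain \eqref{eq:headline}, suppose that the coefficients have size $b$. On a typical observation, the effect of weaker coefficients can be matched by that of noisier labels up to an error $b^{K+1}$. Such an observation carries information $b^{2K+2}$ about which explanation is right. An observation that is $1/b$ times larger carries information of constant order, and a fraction $b^\alpha$ of the sample is that large. Thus the tail observations, which play the role of anchor points, dominate exactly when $\alpha<2K+2$.

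The exponent $K+1$ comes from two facts. For the lower bound, we place the class coefficients at the nodes of Gauss--Hermite quadrature and use a discrete Mehler kernel as label noise. For the upper bound, we use the fact that the observed class probabilities solve a Riccati equation along each line. This reduces identification to linear algebra. Gauss quadrature was used for mixtures by \citet{WY20}, and the plan of estimating a subspace and then matching moments inside it follows \citet{DWYZ23}. We find the subspace from first moments, as in \citet{LD89}, and estimate derivatives by integration by parts, as in \citet{JSA14}.

Section 2 defines the model. Section 3 presents the results, first in the low-dimensional regime, then in the high-dimensional regime, and then without symmetry. Section 4 applies them to the examples of \citet{ZZ17} and states what is left open. All proofs are in Section 5.

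\section{Problem setup}

We encode the $K\ge2$ classes by the basis vectors $e_1,\dots,e_K$ of $\RR^K$. Let $\sigma(\eta)_k=e^{\eta_k}/\sum_je^{\eta_j}$ be the softmax function. Given the feature vector $x\in\RR^d$, the true label $y$ and the recorded label $z$ satisfy
\[
\PP(y=e_k\mid x)=\sigma(\mu+Bx)_k,\qquad \PP(z=e_j\mid y=e_k,x)=T_{jk}.
\]
Here $\mu\in\RR^K$ is an intercept and $B\in\RR^{K\times d}$ has rows $\beta_1^\top,\dots,\beta_K^\top$. We normalize them by $\one^\top\mu=0$ and $\one^\top B=0$. The confusion matrix $T$ has nonnegative entries and $\one^\top T=\one^\top$. We observe $n$ independent copies $(x_i,z_i)$ of $(x,z)$. The whole parameter $\theta=(T,\mu,B)$ is unknown, and
\begin{equation}\label{eq:model}
\EE(z\mid x)=f_\theta(x):=T\sigma(\mu+Bx).
\end{equation}
The mislabeling model of \citet{ZZ17} is the case of $K=2$, $\mu=0$ and a symmetric $T$, which they take as known.

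For a signal strength $b\in[0,1]$ and a constant $L$, let $\Theta_L(b)$ be the set of parameters such that, for all $j\ne k$,
\begin{equation}\label{eq:class}
\norm{T^{-1}}\le L,\qquad T_{kk}\ge T_{jk}+1/L,\qquad \norm{\mu}\le L,\qquad b/L\le\norm{\beta_j-\beta_k}\le Lb .
\end{equation}
Write $\Theta_L=\bigcup_{0\le b\le1}\Theta_L(b)$. The second condition says that each class is most often recorded correctly, which fixes the names of the classes. The last one says that all pairs of classes are separated on the same scale. For $K=2$ it restricts $\Theta_L$ only by bounding the coefficients. For $K\ge3$ some condition of this kind is needed, because two classes with equal coefficients act as a single class. We assume throughout that $L\ge L_0(K)$, where $L_0(K)$ is large enough to admit the instances in our lower bounds.

\section{Main results}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor. The tensor of $j$th derivatives of $f$ is $\nabla^jf$. Constants $c,C>0$ may change from line to line. They depend only on $K$, $L$ and the constants $A$ and $\alpha$ in the conditions below. In particular, they do not depend on $n$, $d$, $b$ or the sparsity $s$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants. For two parameters we set
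\[
\Delta(\theta,\wt\theta)=\norm{T-\wt T}+\norm{\mu-\wt\mu}+\norm{B-\wt B}.
\]
Finally, $\Omega_L$ denotes the set $\Theta_L(1)$ when the feature dimension is $m:=K-1$. We write its elements as $\omega=(T,\mu,W)$.

\subsection{Low-dimensional regime}

We first show how closely mislabeling can imitate shrinkage. Let $w=(w_1,\dots,w_K)^\top$ and $\pi_1,\dots,\pi_K$ be the nodes and weights of the $K$-point Gauss quadrature rule for $N(0,1)$. The nodes are distinct and sum to zero, the weights are positive, and the rule is exact for polynomials of degree at most $2K-1$. Let $h_l$ be the orthonormal Hermite polynomials. Choose $\mu^\circ$ with $\one^\top\mu^\circ=0$ and $\sigma(\mu^\circ)=\pi$, and define
\[
q(t)=\sigma(\mu^\circ+tw),\qquad (Q_\rho)_{jk}=\pi_j\sum_{l=0}^{K-1}\rho^lh_l(w_j)h_l(w_k).
\]

\begin{lem}\label{lem:imitate}
We have $Q_1=I$ and $\one^\top Q_\rho=\one^\top$. For all $\rho\in[1/2,1]$ and $t\in\RR$,
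\[
\norm{q(\rho t)-Q_\rho\,q(t)}\le C(1-\rho)\min(|t|,1)^{K+1}.
\]
\end{lem}

This gives a lower bound for every feature distribution.

\begin{thm}\label{thm:lower}
Let $x$ have any distribution, which may be known. For a unit vector $u$ and $b\in(0,1]$, put $I(b,u)=\EE\min(b|u^\top x|,1)^{2K+2}$. Every estimator satisfies
\[
\sup_{\theta\in\Theta_L(b)}\PP_\theta\Bigl\{\norm{\wh B-B}\ge\frac{c\,b}{\{1+nI(b,u)\}^{1/2}}\Bigr\}\ge\frac14 .
\]
The same holds for $\norm{\wh T-T}$ without the factor $b$ in the numerator. For $K=2$, both bounds hold within the submodel where $\mu=0$ and $T$ is symmetric.
\end{thm}

\begin{rem}
If $\EE(u^\top x)^4\le A$, then $I(b,u)\le Ab^4$, so the minimax error over $\Theta_L$ is at least $cn^{-1/4}$. Hence Corollary 1 of \citet{ZZ17} cannot be extended to an unknown flip probability, for any estimator and any design that meets its conditions. If only $\EE(u^\top x)^2<\infty$, then $I(b,u)=o(b^2)$ by dominated convergence. Taking $b=Mn^{-1/2}$ with $M$ arbitrary shows that $n^{1/2}$ times the minimax error tends to infinity.
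\end{rem}

The next lemma shows that the imitation cannot go one order further.

\begin{lem}\label{lem:identify}
In every dimension, all $\theta,\wt\theta\in\Theta_L(1)$ satisfy
\[
\Delta(\theta,\wt\theta)\le C\max_{0\le j\le K+1}\norm{\nabla^jf_\theta(0)-\nabla^jf_{\wt\theta}(0)} .
\]
\end{lem}

We now estimate these derivatives. Call the features \emph{spherical} if $d\ge K+1$ and $x=R\xi$, where $\xi$ is uniform on the sphere of radius $d^{1/2}$ and $R>0$ is independent of $\xi$. Both $R=\norm{x}/d^{1/2}$ and $\xi$ are observed. The law of $R$ is unknown and need not have any moments. It enters the rates through
\[
H_j(b)=\EE\bigl[(bR)^{2j}1_{\{bR\le1\}}\bigr].
\]

Suppose for now that $b>0$ is given. Put $a_i=bR_i$, split the sample into two halves, and let $\mathcal I_1$ and $\mathcal I_2$ be the indices in each half with $a_i\le1$. An empty average is read as zero.

\medskip\noindent\emph{Step 1: the subspace.} Compute
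\begin{equation}\label{eq:G}
\wh G=\frac{\sum_{i\in\mathcal I_1}a_i(z_i-\one/K)\,\xi_i^\top}{\sum_{i\in\mathcal I_1}a_i^2}.
\end{equation}
Its rows sum to zero. Choose $U\in\RR^{d\times m}$ with orthonormal columns whose span contains these rows.

\medskip\noindent\emph{Step 2: the derivatives.} For $i\in\mathcal I_2$ put $v_i=U^\top\xi_i$. This vector has the known density $p(v)\propto(1-\norm v^2/d)^{(d-m-2)/2}$ on $\{\norm v^2<d\}$. Let $\kappa(v)\propto(h^2-\norm v^2)_+^{K+2}$ be a probability density on $\RR^m$, where $h\le1$ is a small constant. For $0\le j\le K+1$, set $N_j=\sum_{i\in\mathcal I_2}a_i^{2j}$ and
\[
\wh J_j=\frac{(-1)^j}{N_j}\sum_{i\in\mathcal I_2}a_i^j\,z_i\otimes\frac{\nabla^j\kappa(v_i)}{p(v_i)},\qquad
J_j(\omega)=\frac1{N_j}\sum_{i\in\mathcal I_2}a_i^{2j}\int(\nabla^jf_\omega)(a_iv)\,\kappa(v)\,dv .
\]
Let $\wh\omega=(\wh T,\wh\mu,\wh W)$ minimize $\max_j\norm{\wh J_j-J_j(\omega)}$ over $\Omega_{2L}$, and put $\wh B=b\wh WU^\top$.

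\medskip
The minimization has $O(K^2)$ variables, and accuracy $1/n$ suffices. A grid search therefore takes time polynomial in $n$ and $d$ for fixed $K$.

\begin{thm}\label{thm:upper}
Let the features be spherical, with any law of $R$, and let $\theta\in\Theta_L(b)$. For every $t\ge1$, with probability at least $1-Ce^{-t}$,
\begin{align*}
\norm{\wh B-B}&\le Cb\Bigl[\Bigl\{\frac d{nH_1(b)}\Bigr\}^{1/2}+\Bigl\{\frac t{nH_{K+1}(b)}\Bigr\}^{1/2}\Bigr],\\
\norm{\wh T-T}+\norm{\wh\mu-\mu}&\le C\Bigl[\frac d{nH_1(b)}+\Bigl\{\frac t{nH_{K+1}(b)}\Bigr\}^{1/2}\Bigr].
\end{align*}
\end{thm}

The bound for $\wh B$ is sharp under the regularity condition
\begin{equation}\label{eq:regular}
\PP(1/2<R\le1)\ge1/A,\qquad
\EE\bigl[R1_{\{R>\tau\}}\bigr]\le A\tau\,\PP(\tau/2<R\le\tau)\quad\text{for all }\tau\ge1 .
\end{equation}
Its first part fixes the unit of length, and its second part excludes long gaps in the tail. It holds, with $A$ independent of $d$, for Gaussian features and for multivariate $t_\alpha$ features with $\alpha>1$.

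\begin{thm}\label{thm:minimax}
Let the features be spherical and satisfy \eqref{eq:regular}. For every $b\in(0,1]$,
\begin{equation}\label{eq:local}
\inf_{\wh B}\sup_{\theta\in\Theta_L(b)}\EE\norm{\wh B-B}\asymp
b\min\Bigl[1,\ \Bigl\{\frac d{nH_1(b)}\Bigr\}^{1/2}+\Bigl\{\frac1{nH_{K+1}(b)}\Bigr\}^{1/2}\Bigr].
\end{equation}
If $n\ge d$, then also
\begin{equation}\label{eq:global}
\inf_{\wh B}\sup_{\theta\in\Theta_L}\EE\norm{\wh B-B}\asymp
\Bigl(\frac dn\Bigr)^{1/2}+\sup_{0<b\le1}\frac b{\{1+nH_{K+1}(b)\}^{1/2}} .
\end{equation}
The lower bounds hold even if the law of $R$ is known. The rate \eqref{eq:global} is attained, in polynomial time for fixed $K$, by an estimator that knows neither $b$ nor this law.
\end{thm}

\begin{cor}\label{cor:student}
For standard multivariate $t_\alpha$ features with $1<\alpha\le\infty$ and $\alpha\ne2K+2$, the rate \eqref{eq:global} is \eqref{eq:headline}. For $\alpha=2K+2$ it is $(d/n)^{1/2}+(n\log n)^{-1/\alpha}$.
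\end{cor}

\begin{rem}
For $\alpha>2$ and $\alpha\ne2K+2$, formula \eqref{eq:local} says that a small constant relative error requires, and is achieved with,
\[
n\asymp d/b^2+b^{-\min(\alpha,\,2K+2)}
\]
observations. The first term is needed even when $T$ is known. The second is the price of learning $T$. By Theorems \ref{thm:lower} and \ref{thm:upper}, the minimax error for $T$ itself is of order $\{1+nH_{K+1}(b)\}^{-1/2}$ whenever $d/\{nH_1(b)\}$ is at most of that order.
\end{rem}

\subsection{High-dimensional regime}

Now let $d$ be possibly much larger than $n$, and suppose that $B$ has at most $s$ nonzero columns. Only Step 1 changes. We keep the $s$ columns of $\wh G$ with the largest norms, set the others to zero, and choose $U$ from the resulting matrix $\wh G_s$.

\begin{thm}\label{thm:sparse}
Let $2\le s\le d$, and restrict $\Theta_L(b)$ and $\Theta_L$ to matrices $B$ with at most $s$ nonzero columns. Then Theorems \ref{thm:upper} and \ref{thm:minimax} and Corollary \ref{cor:student} hold with $d$ replaced by $s\log(ed/s)$ in all rates and in the condition $n\ge d$.
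\end{thm}

\subsection{Features without spherical symmetry}

The exponent of $n$ in \eqref{eq:headline} does not depend on symmetry. We use two conditions on the marginals $V^\top x$, where $V$ is any matrix with $\ell$ orthonormal columns. We assume $d\ge m$.
\begin{itemize}
\item[(G1)] For $\ell\le2m$, the vector $V^\top x$ has density at least $1/A$ on the unit ball.
\item[(G2)] For $\ell=m$, it has density at least $(1+\norm v)^{-m-\alpha}/A$ at every $v$. Moreover, $\PP(|u^\top x|>\tau)\le A\tau^{-\alpha}$ for all unit vectors $u$ and all $\tau>0$.
\end{itemize}

Let $B$ have at most $s$ nonzero columns, where $s=d$ is allowed. Let $\wt\theta$ minimize $\sum_i\norm{z_i-f_\theta(x_i)}^2$ over such parameters in $\Theta_L$, using the first half of the sample. Put $\wh b=\min(\norm{\wt B},1)$, and choose $U\in\RR^{d\times m}$ with orthonormal columns whose span contains the rows of $\wt B$.

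We then refit the model on tail observations alone. Fix a ball $\mathcal B\subset\RR^m$ of radius $1/4$ whose center has norm $1/2$. In the second half of the sample, keep the observations with $v_i:=\wh bU^\top x_i\in\mathcal B$. Minimize $\sum_i\norm{z_i-f_\omega(v_i)}^2$ over $\omega\in\Omega_{L'}$ on these observations, where $L'$ is a sufficiently large constant. Put $\wh B=\wh b\,\wh WU^\top$.

\begin{thm}\label{thm:general}
Let $t\ge1$ and $\varepsilon=[\{s\log(dn)+t\}/n]^{1/2}$. With probability at least $1-Ce^{-t}$:
\begin{itemize}
\item[(a)] under (G1), $\norm{\wt B-B}\le C\varepsilon^{1/(K+1)}$;
\item[(b)] under (G1) and (G2) with $\alpha>1$, $\norm{\wh B-B}\le C\{\varepsilon+(t/n)^{1/\alpha}\}$.
\end{itemize}
\end{thm}

\begin{rem}
By Theorem \ref{thm:lower}, the term $n^{-1/\alpha}$ in (b) is necessary for every design satisfying (G2) with $\alpha<2K+2$. In fixed dimension, (a) is optimal up to a logarithm whenever the features have $2K+2$ moments. We do not claim that these least squares estimators are computationally efficient.
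\end{rem}

\section{Examples and discussion}

\subsection{Binary logistic regression with mislabeled data}

\citet{ZZ17} run simulations with Gaussian, $t_{4.1}$ and $t_{2.1}$ features and a known flip probability. Fix $d\ge3$ and take the coordinates to be independent. For $K=2$, independent $t_\alpha$ coordinates satisfy (G1) and (G2) with $A$ depending on $d$. Indeed, their joint density is positive and continuous, and each unit vector has a coordinate of size at least $d^{-1/2}$. Theorems \ref{thm:lower}, \ref{thm:minimax} and \ref{thm:general} give the following rates when the flip probability is unknown.

\begin{center}
\begin{tabular}{lccc}
\toprule
Features & Gaussian & $t_{4.1}$ & $t_{2.1}$\\
\midrule
Minimax error & $n^{-1/6}$ & $n^{-1/4.1}$ & $n^{-1/2.1}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{What shrinkage loses}

Let $K=2$, fix $d\ge3$, and take multivariate $t_2$ features. The minimax error is of order $n^{-1/2}$. Suppose that the features are first shrunk to level $\tau\in[1,n^{1/2}]$ in some fixed norm, and that only the shrunk vectors $\wt x_i$ are retained. The proof of Theorem \ref{thm:lower} then applies with $I(b,u)$ replaced by
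\[
\EE\Bigl(\bigl[\EE\{\min(b|u^\top x|,1)^3\mid\wt x\}\bigr]^2\Bigr).
\]
For $b\tau\le1$, the unchanged observations contribute $O(b^6\tau^4)$. The shrunk ones have probability $O(\tau^{-2})$ and conditional mean $O(b^2\tau^2)$. The total is $O(b^4\tau^2)$, so every estimator based on the shrunk data has error at least of order $(n\tau^2)^{-1/4}$. At the threshold $\tau=(n/\log n)^{1/4}$, which \citet{ZZ17} designed for known noise and four moments, this exceeds $n^{-3/8}$. Our estimator instead uses the threshold $1/b$, which is set by the signal strength.

\subsection{What is left open}

For $K\ge3$, our rates are for comparably separated classes. The lower bound uses collinear coefficients, as in models for ordinal labels, and other configurations may be easier. We have not tracked the dependence of the constants on $K$. For light-tailed features without spherical symmetry, we have not shown that the dimension enters only additively.

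\section{Technical lemmas and proofs}

All derivatives of $\sigma$ are bounded on $\RR^K$. Its Jacobian is $S(\eta)=\diag\{\sigma(\eta)\}-\sigma(\eta)\sigma(\eta)^\top$. This matrix is symmetric, annihilates $\one$, and has eigenvalues at least $\min_k\sigma(\eta)_k$ on $\one^\perp$. The columns of $B$ lie in $\one^\perp$. Hence, for $\theta\in\Theta_L(b)$ and any matrix $M$,
\begin{equation}\label{eq:gradient}
\nabla f_\theta(0)=TS(\mu)B,\qquad\norm{\nabla f_\theta(0)M}\asymp\norm{BM},\qquad\norm B\asymp b .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:imitate}]
For $l<K$, let $\mathbf h_l=(h_l(w_k))_k\in\RR^K$. By exactness of the quadrature, these vectors are orthonormal with respect to $\pi$. They therefore form a basis, and $\mathbf h_l^\top Q_\rho=\rho^l\mathbf h_l^\top$. This gives the first two claims.

For $g\sim N(0,1)$ we have $\EE h_l(g)e^{tg}=t^le^{t^2/2}/\sqrt{l!}$. Exactness shows that $\sum_k\pi_kh_l(w_k)e^{tw_k}$ has the same Taylor coefficients through order $2K-1-l\ge K$. Thus, as $t\to0$,
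\[
\mathbf h_l^\top q(t)=\frac{\sum_k\pi_kh_l(w_k)e^{tw_k}}{\sum_k\pi_ke^{tw_k}}=\frac{t^l}{\sqrt{l!}}+O(|t|^{K+1}).
\]
It follows that, for every $\rho$, the $t$-derivatives of $F(\rho,t)=q(\rho t)-Q_\rho q(t)$ of orders $0,\dots,K$ vanish at $t=0$. The same is then true of
\[
\partial_\rho F(\rho,t)=tq'(\rho t)-(\partial_\rho Q_\rho)q(t).
\]
Since the nodes are distinct, $\norm{q'(t)}\le Ce^{-c|t|}$, so $\partial_\rho F$ is bounded on $[1/2,1]\times\RR$. Together with Taylor's theorem, this gives $\norm{\partial_\rho F}\le C\min(|t|,1)^{K+1}$. Integrate in $\rho$ and use $F(1,t)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $T_0=(I+\one\one^\top/K)/2$, and consider
\[
\theta_0=(T_0,\ \mu^\circ,\ \rho bwu^\top),\qquad\theta_1=(T_0Q_\rho,\ \mu^\circ,\ bwu^\top).
\]
The entries of $T_0$ are at least $1/(2K)$. If $1-\rho$ is below a small constant, then $T_0Q_\rho$ is a confusion matrix and both parameters lie in $\Theta_L(b)$. Their coefficient matrices differ by $(1-\rho)b\norm w$. Their confusion matrices differ by at least $c(1-\rho)$, because $\mathbf h_1^\top(Q_\rho-I)=(\rho-1)\mathbf h_1^\top$.

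The entries of $f_{\theta_0}$ are at least $1/(2K)$. Bounding the Kullback--Leibler divergence by the chi-square divergence gives, for one observation,
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_{\theta_1},P_{\theta_0})\le2K\,\EE\norm{f_{\theta_1}(x)-f_{\theta_0}(x)}^2 .
\end{equation}
By Lemma \ref{lem:imitate}, this is at most $C(1-\rho)^2I(b,u)$. Choose $1-\rho=c\{1+nI(b,u)\}^{-1/2}$. By Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$, and Le Cam's two-point bound proves both claims. For $K=2$ we have $\mu^\circ=0$, and $T_0$ and $T_0Q_\rho$ are symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:identify}]
Let $\epsilon$ be the maximum in the statement. Since $\Delta$ is bounded, we may assume that $\epsilon$ is small. The row space of $B$ has dimension at most $K-1$. With positive probability, a uniform unit vector $v$ in it satisfies $|(\beta_j-\beta_k)^\top v|\ge\gamma$ for all $j\ne k$, where $\gamma>0$ is a constant. Fix such a $v$. In this proof, write
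\[
w=Bv,\qquad D=\diag(w),\qquad M=TDT^{-1},\qquad g(t)=f_\theta(tv),
\]
and use tildes for the corresponding objects of $\wt\theta$.

\smallskip\noindent\emph{A linear equation.} Differentiating the softmax and using $\one^\top T=\one^\top$ gives the Riccati equation
\[
g'=Mg-(\one^\top Mg)\,g .
\]
Write $F\approx\wt F$ if the derivatives of orders $0,\dots,K$ at zero differ by $O(\epsilon)$. By assumption, $g\approx\wt g$ and $g'\approx\wt g'$. The right side of the Riccati equation is polynomial in $g$ and linear in $M$. Subtracting the two equations therefore gives
\[
(\wt M-M)g\approx\lambda g,\qquad\text{where }\lambda(t)=\one^\top(\wt M-M)g(t).
\]
Let $\psi(t)=(e^{\mu_k+tw_k})_k$ and $N=T^{-1}(\wt M-M)T$. Multiplying by $T^{-1}$ and by the scalar $\one^\top\psi(t)$, we obtain
\begin{equation}\label{eq:eigen}
N\psi\approx\lambda\psi .
\end{equation}

\smallskip\noindent\emph{The function $\lambda$ is nearly constant.} Let $\chi(y)=\prod_k(y-w_k)$. The operator $\chi(d/dt)$ has order $K$ and annihilates $\psi$. Apply it to \eqref{eq:eigen} at $t=0$. By Leibniz's rule and $\chi(w_k)=0$,
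\[
P(w_k)=O(\epsilon)\quad\text{for all }k,\qquad\text{where }P(y)=\sum_{i=1}^K\lambda^{(i)}(0)\frac{\chi^{(i)}(y)}{i!}.
\]
The polynomial $P$ has degree at most $K-1$, and the $K$ points $w_k$ are bounded and $\gamma$-separated. So all coefficients of $P$ are $O(\epsilon)$. The polynomial $\chi^{(i)}/i!$ has degree $K-i$, leading coefficient $\binom Ki$ and bounded coefficients. Reading off the coefficients of $P$ from the top gives $\lambda^{(i)}(0)=O(\epsilon)$ for $i=1,\dots,K$.

Now \eqref{eq:eigen} yields $\{N-\lambda(0)I\}\psi^{(j)}(0)=O(\epsilon)$ for $j=0,\dots,K-1$. The vectors $\psi^{(j)}(0)=(e^{\mu_k}w_k^j)_k$ form a row-scaled Vandermonde matrix with bounded inverse. Hence $N=\lambda(0)I+O(\epsilon)$.

\smallskip\noindent\emph{Recovering the parameters.} With $Y=T^{-1}\wt T$ we have $N=Y\wt DY^{-1}-D$. Multiplying by $Y$ on the right gives
\[
Y_{jk}\{\wt w_k-w_j-\lambda(0)\}=O(\epsilon)\quad\text{for all }j,k .
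\]
For each $k$, the term in braces is smaller than $\gamma/2$ in absolute value for at most one $j$. So all but at most one of the entries in column $k$ of $Y$ are $O(\epsilon)$. This column sums to one. Therefore column $k$ of $\wt T=TY$ is within $O(\epsilon)$ of some column $j$ of $T$. For small $\epsilon$, the second condition in \eqref{eq:class} forces $j=k$. Thus $\wt T=T+O(\epsilon)$.

Next, $\sigma(\mu)=T^{-1}f_\theta(0)$ has entries bounded below, and $\mu$ is its centered logarithm. Thus $\wt\mu=\mu+O(\epsilon)$. Finally, \eqref{eq:gradient} gives $TS(\mu)(\wt B-B)=O(\epsilon)$, and so $\wt B=B+O(\epsilon)$.
\end{proof}

We prove Theorem \ref{thm:sparse} together with Theorems \ref{thm:upper} and \ref{thm:minimax}. Write $\bar s=s\log(ed/s)$. The low-dimensional statements are the case $s=d$, where $\bar s=d$ and $\wh G_s=\wh G$.

\begin{lem}\label{lem:subspace}
Let the features be spherical, let $\theta\in\Theta_L(b')$ with $b'\le b$, and suppose that $nH_1(b)\ge Ct$ with $t\ge1$. With probability at least $1-2e^{-t}$, there is a matrix $G$ such that $\norm{GM}\asymp\norm{BM}/b$ for all matrices $M$, and
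\[
\norm{\wh G_s-G}\le C\Bigl\{\frac{\bar s+t}{nH_1(b)}\Bigr\}^{1/2}.
\]
\end{lem}

\begin{proof}
Put $N=\sum_{i\in\mathcal I_1}a_i^2$. By Chernoff's inequality for variables in $[0,1]$, we have $N\ge cnH_1(b)$ with probability at least $1-e^{-t}$. Condition on the radii.

Let $\xi'$ be uniform in the ball of radius $d^{1/2}$. The divergence theorem gives $\EE\phi(\xi)\xi^\top=\EE\nabla\phi(\xi')$ for smooth $\phi$. Hence the conditional mean of $\wh G$ is
\[
G=T\bar SB/b,\qquad\bar S=\frac1N\sum_{i\in\mathcal I_1}a_i^2\,\EE S(\mu+a_iB\xi'/b).
\]
Since $a_i\le1$ and $\EE\norm{B\xi'/b}^2\le C$, the argument of $S$ is bounded by a constant with probability at least $1/2$. So the eigenvalues of $\bar S$ on $\one^\perp$ lie between two constants. This proves the first claim.

For a fixed matrix $M$ with $\norm M=1$, we have $|\langle M,(z_i-\one/K)\xi_i^\top\rangle|\le\norm{M\xi_i}$, and the right side has sub-Gaussian norm at most $C$. Thus $\langle M,\wh G-G\rangle$ is sub-Gaussian with variance proxy $C/N$. Take a union bound over the sets $J$ of at most $2s$ columns and over $1/2$-nets of the unit matrices supported on $J$. With probability at least $1-e^{-t}$,
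\[
\max_{|J|\le2s}\norm{(\wh G-G)_J}\le C\{(\bar s+t)/N\}^{1/2}.
\]
Let $J$ be the union of the column supports of $\wh G_s$ and $G$. The matrix $\wh G_s$ is a best approximation of $\wh G_J$ with $s$ nonzero columns, so $\norm{\wh G_s-G}\le2\norm{(\wh G-G)_J}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We abbreviate $H_j(b)$ to $H_j$, and note that $H_1\ge H_{K+1}$. The errors $\norm{\wh B-B}/b$, $\norm{\wh T-T}$ and $\norm{\wh\mu-\mu}$ are always bounded. We may therefore assume that $\bar s/(nH_1)$ and $t/(nH_{K+1})$ are below a small constant.

Since $\wh G_s(I-UU^\top)=0$, Lemma \ref{lem:subspace} shows that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:vartheta}
\vartheta:=\norm{B(I-UU^\top)}/b\le C\{(\bar s+t)/(nH_1)\}^{1/2}.
\end{equation}
Put $W^*=BU/b$. As $\vartheta$ is small, $\omega^*=(T,\mu,W^*)$ lies in $\Omega_{2L}$. By Chernoff's inequality, $N_j\ge N_{K+1}\ge cnH_{K+1}$ for all $j\le K+1$, with probability at least $1-e^{-t}$. From now on, condition on the first half of the sample and on the radii, on these events.

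\smallskip\noindent\emph{Stability.} Let $\omega,\wt\omega\in\Omega_{2L}$. On the unit ball, the derivatives of $f_\omega-f_{\wt\omega}$ of order at most $K+2$ are bounded by $C\Delta(\omega,\wt\omega)$. The tensor $J_j(\omega)-J_j(\wt\omega)$ is an average of $\nabla^j(f_\omega-f_{\wt\omega})$ over points of norm at most $h$. It is thus within $Ch\Delta(\omega,\wt\omega)$ of $\nabla^j(f_\omega-f_{\wt\omega})(0)$. For a small enough constant $h$, Lemma \ref{lem:identify} gives
\begin{equation}\label{eq:stable}
\Delta(\omega,\wt\omega)\le C\max_j\norm{J_j(\omega)-J_j(\wt\omega)} .
\end{equation}

\smallskip\noindent\emph{Bias.} Fix $i\in\mathcal I_2$ and write $a=a_i$. We can decompose
\[
\xi_i=Uv_i+\Bigl(\frac{d-\norm{v_i}^2}{d-m}\Bigr)^{1/2}\xi^\perp,
\]
where $\xi^\perp$ is independent of $v_i$ and uniform on the sphere of radius $(d-m)^{1/2}$ orthogonal to the columns of $U$. The vector $\zeta=B\xi^\perp/b$ is symmetric and satisfies $\EE\norm\zeta^{2l}\le C\vartheta^2$ for $1\le l\le K+1$. We have $\EE(z_i\mid v_i)=\Psi(av_i)$, where
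\[
\Psi(y)=\Lambda\Bigl(y,\frac{a^2d-\norm y^2}{d-m}\Bigr),\qquad
\Lambda(y,\nu)=\EE\,T\sigma(\mu+W^*y+\nu^{1/2}\zeta).
\]
We claim that
\begin{equation}\label{eq:bias}
\norm{\nabla^j\Psi(y)-\nabla^jf_{\omega^*}(y)}\le C\vartheta^2\qquad\text{for }\norm y\le a\text{ and }j\le K+1 .
\end{equation}

For a smooth even function $\phi$, the derivative of $\nu\mapsto\phi(\nu^{1/2})$ is $\phi_1(\nu^{1/2})$, where $\phi_1(r)=\frac12\int_0^1\phi''(\tau r)\,d\tau$ is again even. By iteration, the $l$th derivative is bounded by $\sup|\phi^{(2l)}|$. Apply this to $r\mapsto\Lambda(y,r^2)$ and its $y$-derivatives. It follows that $\nabla_y^j\partial_\nu^l\Lambda=O(\vartheta^2)$ for $j\le K+1$ and $1\le l\le K+1$. Since $\Lambda(y,0)=f_{\omega^*}(y)$, we also have $\nabla_y^j\Lambda=\nabla^jf_{\omega^*}+O(\nu\vartheta^2)$. On $\{\norm y\le a\}$, the function $(a^2d-\norm y^2)/(d-m)$ takes values in $(0,K]$ and has bounded derivatives. The chain rule now proves \eqref{eq:bias}.

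Integrating by parts $j$ times,
\[
(-1)^j\,\EE\Bigl\{z_i\otimes\frac{\nabla^j\kappa(v_i)}{p(v_i)}\Bigr\}
=a^j\int(\nabla^j\Psi)(av)\,\kappa(v)\,dv .
\]
With \eqref{eq:bias}, this gives $\EE\wh J_j=J_j(\omega^*)+O(\vartheta^2)$.

\smallskip\noindent\emph{Fluctuation.} On the unit ball, $p$ is positive and converges uniformly to the Gaussian density as $d\to\infty$. It is therefore bounded below by a constant. The $i$th summand of $N_j\wh J_j$ is then bounded by $Ca_i^j$. By Hoeffding's inequality, $\norm{\wh J_j-\EE\wh J_j}\le C(t/N_j)^{1/2}$ for all $j$, with probability at least $1-Ce^{-t}$.

\smallskip
The definition of $\wh\omega$ and \eqref{eq:stable} now give
\[
\Delta(\wh\omega,\omega^*)\le C\max_j\norm{\wh J_j-J_j(\omega^*)}\le C\bigl[\vartheta^2+\{t/(nH_{K+1})\}^{1/2}\bigr].
\]
Moreover, $\norm{\wh B-B}\le b(\norm{\wh W-W^*}+\vartheta)$. Substituting \eqref{eq:vartheta} and using $t/(nH_1)\le t/(nH_{K+1})\le1$ completes the proof.
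\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Apply \eqref{eq:regular} with $\tau=1/b$. For $1\le j\le K+1$ this gives
\begin{equation}\label{eq:clip}
\EE\min(bR,1)^{2j}\asymp H_j(b),\qquad\EE\min\{(bR)^2,bR\}\asymp H_1(b),\qquad H_1(b)\ge cb^2 .
\end{equation}
In particular, $H_j(b)\asymp H_j(b')$ whenever $b\asymp b'$.

\smallskip\noindent\emph{Upper bounds.} The upper bound in \eqref{eq:local} follows by integrating the tail bound of Theorem \ref{thm:upper} and using $\norm{\wh B-B}\le Cb$.

For \eqref{eq:global}, set aside a third of the sample. On it, compute $\wh G_s$ with $1$ in place of $b$, and put $\wh b=\min(\norm{\wh G_s},1)$. On the rest, run the estimator with $\wh b$ in place of $b$ and a large constant $L'$ in place of $L$. Output zero if $\wh b=0$.

Let $\theta\in\Theta_L(b)$ and $\delta=\{(\bar s+t)/n\}^{1/2}$. We may assume that $\delta$ is small, since the loss is bounded. By Lemma \ref{lem:subspace}, with probability at least $1-2e^{-t}$, $\wh G_s$ is within $C\delta$ of a matrix whose norm is of order $b$. If $b\le C'\delta$, then $\norm{\wh B}+\norm B\lesssim\delta$. Otherwise, for $C'$ large, $\wh b\asymp b$ and $\theta\in\Theta_{L'}(\wh b)$, so Theorem \ref{thm:upper} applies. By \eqref{eq:clip}, in both cases
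\[
\norm{\wh B-B}\le C\delta+Cb\min\bigl[1,\{t/(nH_{K+1}(b))\}^{1/2}\bigr]
\]
with probability at least $1-Ce^{-t}$. Integrating over $t$ gives the upper bound in \eqref{eq:global}.

\smallskip\noindent\emph{The price of unknown noise.} Take $u$ to be the first coordinate vector in Theorem \ref{thm:lower}, so that both instances in its proof are sparse. Write $\xi^{(1)}$ and $\xi^{(2)}$ for the first two coordinates of $\xi$. Since
\[
\min(bR|\xi^{(1)}|,1)\le\min(bR,1)\max(|\xi^{(1)}|,1),
\]
\eqref{eq:clip} gives $I(b,u)\le CH_{K+1}(b)$. The risk on $\Theta_L(b)$ is thus at least $cb\{1+nH_{K+1}(b)\}^{-1/2}$.

\smallskip\noindent\emph{The price of the dimension.} Let $\theta_u=(T_0,\mu^\circ,bwu^\top)$, and move $u$ at unit speed along a great circle. Given $bR=a$, the derivative of $f_{\theta_u}(x)$ along this path has second moment at most
\[
Ca^2\,\EE\bigl\{\norm{q'(a\xi^{(1)})}^2(\xi^{(2)})^2\bigr\}\le C\min(a^2,a).
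\]
Here we used $\EE\{(\xi^{(2)})^2\mid\xi^{(1)}\}\le2$, the bound $\norm{q'(t)}\le Ce^{-c|t|}$, and the bounded density of $\xi^{(1)}$ for $d\ge3$. Integrate along the path. By \eqref{eq:KL} and \eqref{eq:clip},
\[
\mathrm{KL}(P_{\theta_u},P_{\theta_{u'}})\le CH_1(b)\norm{u-u'}^2 .
\]

By the Varshamov--Gilbert bound, there is a set $\mathcal V$ of $(s-1)$-sparse unit vectors in $\RR^{d-1}$ with pairwise distances at least $1/2$ and $\log|\mathcal V|\ge\max(c\bar s,\log4)$. Use the directions $u=((1-\varphi^2)^{1/2},\varphi v)$ for $v\in\mathcal V$, with $\varphi^2=c\min[1,\bar s/\{nH_1(b)\}]$. The corresponding coefficient matrices are $cb\varphi$-separated. By Fano's inequality, every test among them errs with probability at least
\[
1-\frac{CnH_1(b)\varphi^2+\log2}{\log|\mathcal V|}\ge\frac14 .
\]
So the risk is at least $cb\varphi$, even when $T$ is known. The two lower bounds prove \eqref{eq:local}. Maximizing the first over $b$ and taking $b=1$ in the second proves \eqref{eq:global}.
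\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:student}]
For Gaussian features, $R=R_0:=(\chi_d^2/d)^{1/2}$ and $\PP(1/2<R_0\le1)\ge c$. The density of $R_0$ is log-concave, so its hazard rate increases. Hence, for $\tau\ge1$,
\[
\PP(R_0>\tau)\le(1-c)\PP(R_0>\tau/2),\qquad\EE(R_0\mid R_0>\tau)\le\tau+\EE R_0\le2\tau .
\]
This gives \eqref{eq:regular}. For $t_\alpha$ features, $R=R_0(\chi_\alpha^2/\alpha)^{-1/2}$ with independent factors. Both $\PP(R>\tau)$ and $\PP(\tau/2<R\le\tau)$ are then of order $\tau^{-\alpha}$ for $\tau\ge1$, which gives \eqref{eq:regular} when $\alpha>1$.

Summing over dyadic shells, $H_{K+1}(b)\asymp b^{\min(\alpha,2K+2)}$ if $\alpha\ne2K+2$, and $H_{K+1}(b)\asymp b^\alpha\log(e/b)$ otherwise. For $\alpha>2$, the supremum in \eqref{eq:global} is of the order of the value of $b$ at which $nH_{K+1}(b)\asymp1$. For $\alpha\le2$, it is of order $n^{-1/2}$. In that case both the supremum and $n^{-1/\alpha}$ are absorbed by the first term.
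\end{proof}

\begin{lem}\label{lem:expsum}
Fix a ball $\mathcal B$ inside the unit ball of $\RR^\ell$, where $\ell\le2m$. All $\theta,\wt\theta\in\Theta_L$ in dimension $\ell$ satisfy
\[
\max_{j\le K+1}\norm{\nabla^j(f_\theta-f_{\wt\theta})(0)}\le C\norm{f_\theta-f_{\wt\theta}}_{L^2(\mathcal B)},
\]
where $C$ may also depend on $\mathcal B$.
\end{lem}

\begin{proof}
Let $Z$ and $\wt Z$ be the denominators of the two softmax functions. They and their reciprocals have bounded derivatives on the unit ball. So it suffices to treat a coordinate $\phi$ of $Z\wt Z(f_\theta-f_{\wt\theta})$. This is a linear combination of $K^2$ real exponentials with bounded exponents. It therefore solves $\chi_i(\partial_i)\phi=0$ for $i=1,\dots,\ell$, where each $\chi_i$ is monic of degree $K^2$ with roots in a fixed compact interval.

The solutions of this system form the tensor product of the $\ell$ one-dimensional solution spaces. They are parametrized by their derivatives at zero of order less than $K^2$ in each variable, and they depend continuously on these data and on the roots. A nonzero solution is analytic, so its $L^2(\mathcal B)$ norm is positive. By compactness, the data are bounded by a constant times this norm. Since $K+1<K^2$, the lemma follows.
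\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We may assume that $\varepsilon\le1$. We use the following standard bound \citep{Kol06}. Suppose that a bounded class of losses has uniform $L^2$ covering numbers at most $M(C/\delta)^V$, and that the second moment of each excess loss is at most a constant times its mean. Then the empirical risk minimizer has excess risk $O\{(V\log n+\log M+t)/n\}$ with probability at least $1-Ce^{-t}$.

Here the excess loss of $\theta'$ has mean $\EE\norm{f_{\theta'}-f_\theta}^2$ and is bounded by $C\norm{f_{\theta'}-f_\theta}$, which gives the moment condition. For the covering numbers, let $p_j=(1+e^{\eta_j-\eta_k})^{-1}$. Then
\[
\sigma(\eta)_k=\Bigl\{1+\sum_{j\ne k}(1/p_j-1)\Bigr\}^{-1},
\]
whose derivative in $p_j$ is $\sigma(\eta)_k^2/p_j^2\le1$. On a fixed support, each $p_j$ is a monotone transform of an affine function of $s$ variables. These transforms form a VC-subgraph class of dimension $O(s)$. We can therefore take $V=Cs$ and $M=\binom ds$ \citep[Section 2.6]{VW96}. Thus $\EE\norm{f_{\wt\theta}(x)-f_\theta(x)}^2\le C\varepsilon^2$ with the stated probability.

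Both functions depend only on the projection of $x$ onto a subspace of dimension at most $2m$. By (G1) and Lemma \ref{lem:expsum},
\begin{equation}\label{eq:jets}
\max_{j\le K+1}\norm{\nabla^j(f_{\wt\theta}-f_\theta)(0)}\le C\varepsilon .
\end{equation}
Let $\theta\in\Theta_L(b)$. If $b\le C'\varepsilon$, then \eqref{eq:gradient} and \eqref{eq:jets} show that $B$, $\wt B$ and $\wh B$ are all $O(\varepsilon)$, and both claims follow. Otherwise, for $C'$ large, $\norm{\wt B}\asymp\wh b\asymp b$.

\smallskip\noindent\emph{Part (a).} Apply Lemma \ref{lem:identify}, with a larger $L$, to the two parameters with their coefficient matrices divided by $b$. This rescaling multiplies the $j$th derivatives by $b^{-j}$. Hence
\[
\norm{\wt B-B}\le C\min(b,\varepsilon b^{-K})\le C\varepsilon^{1/(K+1)} .
\]

\smallskip\noindent\emph{Part (b).} Since $\wt B(I-UU^\top)=0$, \eqref{eq:gradient} and \eqref{eq:jets} give $\norm{B(I-UU^\top)}\le C\varepsilon$. In particular, $\omega^*=(T,\mu,BU/\wh b)$ lies in $\Omega_{L'}$. Condition on the first half of the sample.

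Let $v=\wh bU^\top x$ and $\mathcal E=\{v\in\mathcal B\}$. By (G2), the density of $v$ on $\mathcal B$ is at least $cb^\alpha$. Also by (G2), $\PP(\mathcal E)\le\PP(\norm v\ge1/4)\le Cb^\alpha$. So $\PP(\mathcal E)\asymp b^\alpha$, and given $\mathcal E$ the density of $v$ is bounded below on $\mathcal B$. Write $P$ for expectation given $\mathcal E$. For a unit vector $u$,
\[
P|u^\top x|\le\frac1{\PP(\mathcal E)}\int_0^\infty\min\{\PP(\mathcal E),A\tau^{-\alpha}\}\,d\tau\le\frac Cb .
\]
Consequently,
\begin{equation}\label{eq:misspec}
P\norm{f_\theta(x)-f_{\omega^*}(v)}\le CP\norm{B(I-UU^\top)x}\le C\varepsilon/b .
\end{equation}

If $nb^\alpha\le Ct$, then $\norm{\wh B-B}\lesssim b\lesssim(t/n)^{1/\alpha}$ and we are done. Otherwise, with probability at least $1-e^{-t}$, the number $N$ of retained observations is at least $cnb^\alpha$. Let $P_N$ denote their empirical mean.

Put $\Delta=\Delta(\wh\omega,\omega^*)$, which we may assume positive, and $F=(f_{\wh\omega}-f_{\omega^*})/\Delta$. By Lemmas \ref{lem:identify} and \ref{lem:expsum}, $P\norm F^2\ge c$. The function $F$ belongs to the fixed class of functions on $\mathcal B$ whose derivatives of order at most $K$ are bounded by $C$. This class has sup-norm entropy $O(\delta^{-m/K})$ at scale $\delta$ \citep[Theorem 2.7.1]{VW96}, and $m/K<2$. By Dudley's bound and the bounded differences inequality, with probability at least $1-Ce^{-t}$, the means $P_N$ and $P$ differ by at most $C(t/N)^{1/2}$ on both $\norm F^2$ and $\langle z-f_{\omega^*},F\rangle$.

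The least squares property gives $\Delta P_N\norm F^2\le2P_N\langle z-f_{\omega^*},F\rangle$. As $t/N$ is small, \eqref{eq:misspec} now implies $\Delta\le C\{\varepsilon/b+(t/N)^{1/2}\}$. Therefore
\[
\norm{\wh B-B}\le\wh b\Delta+C\varepsilon\le C\bigl\{\varepsilon+b^{1-\alpha/2}(t/n)^{1/2}\bigr\}.
\]
The last term is monotone in $b$ on $[(t/n)^{1/\alpha},1]$. It is thus at most $(t/n)^{1/\alpha}+(t/n)^{1/2}$, which proves (b).
\end{proof}

\end{document}
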